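# ORDER BARRIERS FOR PINOT: HOW FAST CAN A NEURAL OPERATOR FORGET ITS PARTITION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neural operator PINOT represents each spatial patch by scale-normalized polynomial coefficients of degree $K$, and its prediction has a limit that is independent of the patch partition. We ask how fast this limit can be reached, over all choices of weights, and determine the optimal order. If the limit depends locally on $m$ derivatives of the input, the optimal order in the patch size is $2(K-m)+1$ for networks with bounded Lipschitz constants. It is $K-m+1$ if the output projection also has bounded higher derivatives. Thus degree-$K$ tokens can reconstruct a field to order $2K+1$, well beyond the order $K+1$ of the underlying polynomial fit, while a model that uses all $K$ derivatives converges only to first order. Each upper bound is attained by a single network on all stably sampled partitions into cubes. The lower bounds match up to logarithmic factors and hold for infinitely smooth inputs, any fixed depth and token width, and weights chosen separately for each partition.

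## 1 INTRODUCTION

Neural operators (Kovachki et al., 2023) are meant to run with the same weights on many discretizations. PINOT (Anonymous, 2027) extends this aim to the latent tokens. It lifts the input pointwise, fits a polynomial of degree $K$ on each patch, rescales the coefficients, and mixes the resulting tokens by measure-weighted attention. Two guarantees are proved in that paper. Predictions converge to a common limit under refinement, and tokens retain all local derivatives up to order $K$.

At a finite token count, the value of the first guarantee depends on its rate. If the error is of order $p$ in the patch size, then tolerance $\varepsilon$ in $d$ dimensions takes about $\varepsilon^{-d/p}$ tokens and $\varepsilon^{-2d/p}$ attention scores.

However, the optimal $p$ has not been identified. Polynomial approximation suggests $p=K+1$. One might also expect no limit on $p$, because the lift can be widened and attention can consult other patches. Both expectations turn out to be wrong. The two guarantees compete, and each derivative that the limit uses locally costs exactly two orders of convergence.

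We make three contributions:

- **Order doubling.** Every smooth PINOT limit of differential order $m$ can be realized by a degree-$K$ PINOT that converges with order $2(K-m)+1$.
- **A matching barrier.** No network of fixed depth and token width does better, unless its Lipschitz constants or feature sizes grow as a power of the token count.
- **The role of the output projection.** With a smooth final projection, the optimal order is exactly $K-m+1$.

## 2 METHODOLOGY

### 2.1 PROBLEM DEFINITION

**Discretizations.** Let $\Omega=[0,1]^d$, and take scalar inputs and outputs. A partition $\mathcal P$ consists of $M$ cubes $P_i=r_i+h_i[-1,1]^d$. Write $\mu_i=|P_i|$, $H=\max_i h_i$ and $N_i(x)=(x-r_i)/h_i$. The source points in $P_i$ define a probability measure $\sigma_i$ in the coordinate $\xi=N_i(x)$. Continuous measures are also allowed.

Let $\mathbb P_j$ be the polynomials of total degree at most $j$. A discretization is *stable* if, for a fixed constant $\Gamma$,

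$$\sup_{[-1,1]^d}|f|\le\Gamma\|f\|_{L^2(\sigma_i)}\qquad\text{for all }f\in\mathbb P_{2K}\text{ and all }i.\tag{1}$$

This is the stability assumption of the PINOT paper with $2K$ in place of $K$. It permits a bounded number of irregularly placed points per patch.

Let $\Pi_{i,j}$ be the $L^2(\sigma_i)$ projection onto $\mathbb P_j$, and let $\psi_\alpha$ be the tensor Legendre polynomials. The scale-normalized coefficients of $f$ are defined by

$$\Pi_{i,K}f=\sum_{|\alpha|\le K}h_i^{|\alpha|}\,\tilde c_{i,\alpha}[f]\,\psi_\alpha\circ N_i.\tag{2}$$

**Networks.** A degree-$K$ PINOT forms $L(x)=\mathrm{Lift}(x,v(x))$ and the tokens $z_i^{(0)}=E(r_i,\tilde c_i[L])$. Each of its $L_T$ layers computes

$$z_i^{(\ell+1)}=F_\ell(z_i^{(\ell)},o_i),\qquad o_i=\frac{\sum_j\mu_je^{q_i\cdot k_j}u_j}{\sum_j\mu_je^{q_i\cdot k_j}},\tag{3}$$

with one vector $o_i$ per head. Queries $q_i$, keys $k_i$ and values $u_i$ are pointwise functions of $z_i^{(\ell)}$. With $\tilde c_i^{\rm out}=D(z_i^{(L_T)})$, the prediction on $P_i$ is

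$$\mathcal G_\theta(v;\mathcal P)(x)=\mathrm{Proj}\Big(\sum_{|\alpha|\le K}h_i^{|\alpha|}\tilde c^{\rm out}_{i,\alpha}\psi_\alpha(N_i(x))\Big).\tag{4}$$

Residual connections, normalization layers and the learned degree factors are absorbed into the pointwise maps.

The network has *size* $W$ if its depth, head counts and feature dimensions are at most $W$. The hidden sizes of the MLPs that implement the pointwise maps are unrestricted. It has *budget* $\Lambda\ge2$ if $\|\mathrm{Lift}\|_{C^{K+2}}\le\Lambda$ and all other pointwise maps are $\Lambda$-Lipschitz and bounded by $\Lambda$. It has a *smooth projection* if also $\|\mathrm{Proj}\|_{C^{K+1}}\le\Lambda$. The budget quantifies the regularity assumed in the PINOT paper.

**Limits.** An *operator of order $m$* is a map $\mathcal G$ of the following form. Start from $z^{(0)}(x)=E(x,J^mv(x))$, where $J^mv=(\partial^\beta v)_{|\beta|\le m}$. Apply finitely many layers (3), with the weighted sums replaced by integrals over $\Omega$, and then a pointwise output map. All pointwise maps are $C^\infty$.

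The limit of a degree-$m$ PINOT with smooth maps has this form (Anonymous, 2027, Eqs. (66), (73) and (98)). So does every smooth nonlinear differential operator of order $m$.

For a given input $v$, each attention head is a function of its query alone. Freezing these functions gives a smooth map $\Phi_v$ such that

$$\mathcal G(v)(x)=\Phi_v(x,J^mv(x)).\tag{5}$$

We call $\mathcal G$ *nondegenerate at $v_0$* if $\partial\Phi_{v_0}/\partial J_\beta\ne0$ at $(x_0,J^mv_0(x_0))$ for some $x_0$ and some $|\beta|=m$. This says that the output actually uses an $m$-th derivative locally.

Our problem is to find the best order in $H$ at which $\mathcal G_\theta(v;\mathcal P)$ can converge to $\mathcal G(v)$.

### 2.2 MODEL ARCHITECTURE

The optimal network uses the three components of PINOT as follows.

#### 2.2.1 MOMENT ENCODER

The lift contains the products $x^\beta v(x)$. Since lifting precedes fitting, these expose modes above degree $K$. In one dimension with uniform sampling, the Legendre recurrence gives

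$$\tilde c_K[(x-r)v]=\tfrac{K}{2K-1}\,\tilde c_{K-1}[v]+\tfrac{K+1}{2K+3}\,h^2\,\tilde c_{K+1}[v],$$

where $\tilde c_{K+1}$ is the next normalized Legendre coefficient.

In general, a mode of degree $n>K$ enters the token with strength $h^{2(n-K)}$, and it enters $J^mv$ with strength $h^{n-m}$. A Lipschitz network can reproduce its effect when the first strength is at least the second, that is, when $n\le2K-m$. The first mode left out causes an error of order $2(K-m)+1$.

#### 2.2.2 MOMENT-CORRECTED ATTENTION

Ordinary measure-weighted attention is a one-point quadrature on each patch. We keep its weights and let the values carry the moments of the keys within the patch. One head then returns a high-order Taylor expansion of continuum attention about its own query.

#### 2.2.3 COORDINATE DECODER

The decoder passes the token through its constant mode and the coordinate $x$ through its linear modes. The projection evaluates the high-order reconstruction from these. This evaluation divides by powers of $h$, but we show that it is Lipschitz on the set of tokens that can occur.

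### 2.3 THEORETICAL ANALYSES

Fix $0\le m\le K$, an operator $\mathcal G$ of order $m$, and the constant $\Gamma$. We distinguish two cases:

$$\text{(i)}\ \ p=2(K-m)+1,\qquad\qquad\text{(ii)}\ \ p=K-m+1.$$

**Theorem 1 (Attainable order).** *Let $K\ge2$ and $R>0$. In either case there are a constant $C$ and a degree-$K$ PINOT of finite budget, with the depth and head counts of $\mathcal G$, such that*

$$\|\mathcal G_\theta(v;\mathcal P)-\mathcal G(v)\|_{L^\infty}\le CH^p$$

*for all stable discretizations and all $v$ with $\|v\|_{C^{m+p}}\le R$. In case (ii), all pointwise maps can be taken $C^\infty$.*

**Theorem 2 (Order barrier).** *Let $\mathcal G$ be nondegenerate at $v_0\in C^\infty(\Omega)$. For all integers $s,W$ and every $\rho>0$, there is $A<\infty$ with the following property. Let $\Lambda\ge2$, and take any stable discretization with $M\ge3$ and $H\le(\Lambda\log M)^{-A}$. Take any degree-$K$ PINOT of size $W$ and budget $\Lambda$, with a smooth projection in case (ii). Then some $v\in C^\infty(\Omega)$ with $\|v-v_0\|_{C^s}\le\rho$ satisfies*

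$$\|\mathcal G_\theta(v;\mathcal P)-\mathcal G(v)\|_{L^1}\ge\frac{M^{-p/d}}{(\Lambda\log M)^A}.$$

On quasi-uniform partitions $H\asymp M^{-1/d}$, so the two theorems match up to logarithms in every $L^q$ norm. The smoothness $s$ is arbitrary, and the network in Theorem 2 may be chosen after the discretization.

**Corollary 3 (Full expressivity forces first order).** *Fix a degree-$K$ PINOT with $C^\infty$ pointwise maps. Let $\mathcal G$ be its limit, and let $\mathcal U\subset C^\infty(\Omega)$ be the open set where $\mathcal G$ is nondegenerate as an operator of order $K$. Fix stably sampled uniform partitions with $H\to0$. The error is $O(H)$ for every smooth input. For a residual set of $v\in\mathcal U$, the $L^1$ error is not $O(H^{1+\varepsilon})$ for any $\varepsilon>0$.*

All proofs are in Appendix C.

## 3 RESULTS AND ANALYSES

### 3.1 EXPRESSIVITY AND PARTITION INVARIANCE

Table 1: **Optimal orders for cubic tokens** ($K=3$).

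| Derivatives used, $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Lipschitz projection | 7 | 5 | 3 | 1 |
| Smooth projection | 4 | 3 | 2 | 1 |

Raising $K$ does not improve the order if the network then uses the new derivatives locally. It does improve the order if the limit is held fixed. For example, the limit of a trained degree-2 model has a degree-3 realization of order three.

The identity operator has $m=0$. For input reconstruction, which the PINOT paper uses to compare encoders, the optimal order is therefore $2K+1$. Theorem 2 with $K=0$ limits average pooling to first order at every fixed lift width.

### 3.2 SCOPE OF THE ASSUMPTIONS

**Nondegeneracy is needed.** With uniform $\sigma_i$ and zero logits, attention computes $\int_\Omega L$ exactly. For $K\ge1$, an output of the form $f(x,\int_\Omega L)$ is then reproduced exactly on every partition.

**Finite MLPs.** A fixed SiLU projection is smooth, so case (ii) governs it as $H\to0$. However, one-hidden-layer networks with a smooth nonpolynomial activation are dense in $C^k$ on compact sets (Pinkus, 1999). After mollification, each map in Theorem 1 can be approximated to any tolerance by a SiLU network with a comparable Lipschitz constant. The doubled order is thus available over any prescribed finite range of scales, with a budget independent of the range.

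## 4 CONCLUSION

We determined the optimal order of partition invariance for PINOT. It is $2(K-m)+1$ in general and $K-m+1$ with a smooth projection. The results concern noiseless data, a token width that stays fixed under refinement, and partitions chosen independently of the input values. They measure the distance from a model to its limit, which is separate from the error of that limit as a PDE solver. We have not determined the exact logarithmic factor, or tested whether training finds the high-order networks.

## A NOTATION

| Symbol | Description |
|---|---|
| $K,\ m,\ p$ | Token degree, order of the limit, order of convergence |
| $\kappa=K-m$ | Number of unused derivative orders |
| $n=m+p$ | First unrecovered degree: $2K-m+1$ in case (i), $K+1$ in case (ii) |
| $W,\ \Lambda,\ \Gamma$ | Size, budget, stability constant |
| $\operatorname{avg}_P$ | Lebesgue mean over $P$ |

## B RELATED WORK

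### B.1 DISCRETIZATION ERROR IN NEURAL OPERATORS

Calvello et al. (2024) define continuum attention and bound the error of its discretization. Berner et al. (2025) obtain consistent attention from quadrature weights. Maierhofer et al. (2026) prove a continuum limit for a mesh-based tokenizer, and Mis et al. (2026) characterize uniformly discretization-stable operators. For Fourier neural operators, Lanthaler et al. (2024) prove rates that keep improving with the smoothness of the input. The PINOT paper bounds the token and decoder errors, but states its convergence theorem without a rate.

### B.2 SUPERCONVERGENCE AND LIMITS OF ATTENTION

Finite element post-processing can nearly double the order of a solution (Bramble & Schatz, 1977), and it reaches $2K+1$ for discontinuous Galerkin methods (Cockburn et al., 2003). It works by convolving over neighboring cells of a locally uniform mesh. Communication lower bounds for attention appear in Sanford et al. (2023) and Peng et al. (2024). Alman & Song (2023) approximate bounded attention by low-degree polynomials.

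### B.3 RELATION TO THIS WORK

We know of no earlier matching upper and lower bounds on the order of partition invariance. Unlike finite element post-processing, our reconstruction uses a single patch and needs no mesh regularity.

Three ingredients are borrowed. Lemma 4 uses the three-term recurrence for multivariate orthogonal polynomials (Dunkl & Xu, 2014). The attention expansion in Section C.3 adapts the idea of the fast Gauss transform (Greengard & Strain, 1991). Lemma 6 is an entropy form of the polynomial approximation of attention, and we use it in the spirit of the communication arguments above.

## C THEORETICAL ANALYSIS

### C.1 SETTING AND ASSUMPTIONS

Constants $C$ and $c$ do not depend on the discretization. By (1), the projection $\Pi_{i,j}$ has norm at most $\Gamma$ in the supremum norm for $j\le2K$. Subtracting a Taylor polynomial at $r_i$ therefore gives

$$|\tilde c_{i,\alpha}[f]|\le C\|f\|_{C^K},\qquad \sup_{P_i}|\partial^\beta(f-\Pi_{i,j}f)|\le Ch_i^{j+1-|\beta|}\|f\|_{C^{j+1}}\quad(|\beta|\le j).\tag{6}$$

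For the first bound, note that polynomials of degree below $|\alpha|$ have no $\psi_\alpha$ component.

It follows that all features of a fixed network stay bounded when the input ranges over a bounded subset of $C^K$. If the lift is $C^{K+2}$ and the other maps are locally Lipschitz, we can truncate them to obtain a finite budget without changing these predictions.

We use McShane's theorem (1934): a real Lipschitz function on any subset of Euclidean space extends to the whole space with the same constant.

### C.2 MODES ABOVE THE TOKEN DEGREE

We work on one patch $P=r+h[-1,1]^d$, with a measure $\sigma$ satisfying (1).

**Lemma 4 (Stable recovery).** *Every $f\in\mathbb P_{2K-m}$ satisfies*

$$\sup_P|J^mf|\le C\Delta,\qquad\Delta:=\max_{|\alpha|\le K,\ |\beta|\le\kappa}\big|\tilde c_\alpha[(x-r)^\beta f]\big|.$$

*Proof.* Let $Q_j$ be the $L^2(\sigma)$ projection onto $V_j=\mathbb P_j\ominus\mathbb P_{j-1}$, and put $w(j)=\min(j,2K-j)$. We claim that

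$$\|Q_j(\xi^\beta f)\|\le C\Delta\,h^{w(j)-|\beta|}\qquad\text{for }j\le2K-m,\ \ |\beta|\le\kappa-(j-K)_+.\tag{7}$$

For $j\le K$, apply $Q_j$ to (2) for the function $(x-r)^\beta f=h^{|\beta|}\xi^\beta f$. Since $Q_j\psi_\alpha=0$ for $|\alpha|<j$, this gives (7).

For $j>K$ we use induction. Let $\varphi\in V_j$ be a unit vector. By (1), its coefficients are bounded. Write its top-degree part as $\sum_l\xi_lg_l$, with $g_l$ homogeneous of degree $j-1$ and bounded, and set $\varphi_l=Q_{j-1}g_l$. Then

$$\varphi'=\varphi-\sum_l\xi_l\varphi_l$$

has bounded norm and degree at most $j-1$. It is orthogonal to $\mathbb P_{j-3}$, because $\langle\xi_l\varphi_l,g\rangle=\langle\varphi_l,\xi_lg\rangle$. Thus $\varphi'\in V_{j-1}\oplus V_{j-2}$, and

$$|\langle\xi^\beta f,\varphi\rangle|\le C\Big(\sum_l\|Q_{j-1}(\xi_l\xi^\beta f)\|+\|Q_{j-1}(\xi^\beta f)\|+\|Q_{j-2}(\xi^\beta f)\|\Big).$$

Since $w(j-1)=w(j)+1$ and $w(j-2)\ge w(j)$, this proves (7).

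Finally, let $|\beta|\le m$. Then

$$\partial_x^\beta f=h^{-|\beta|}\sum_{j=|\beta|}^{2K-m}\partial_\xi^\beta Q_jf.$$

Every index in this sum has $w(j)\ge|\beta|$. The bound $\|Q_jf\|\le C\Delta h^{w(j)}$ and (1) finish the proof. □

The recovery in Lemma 4 depends on $h$ and $\sigma$. To make one network work for all geometries, we also lift the monomials. A *local datum* is a tuple $\omega=(r,h,\sigma,f)$, where $P\subset\Omega$, the measure $\sigma$ satisfies (1), and $f$ lies in a fixed bounded subset of $\mathbb P_{2K-m}$. Its token is

$$\tau(\omega)=\Big(r,\ \big(\tilde c[x^\beta f]\big)_{|\beta|\le\kappa},\ \big(\tilde c[x^\gamma]\big)_{|\gamma|\le3K}\Big).\tag{8}$$

**Lemma 5 (Lipschitz dependence on the token).** *Let $K\ge2$, let $g(x,J,y)$ be smooth, and let $y$ range over a bounded set. On the set of all local data:*

*(a) $g(x,J^mf(x),y)$, for $x\in P$, is a Lipschitz function of $(\tau,y,x)$;*

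*(b) $\operatorname{avg}_Pg(\cdot,J^mf,y)$ is a Lipschitz function of $(\tau,y)$.*

*Proof.* Take two data $\omega,\omega'$ and put $\Delta=|\tau(\omega)-\tau(\omega')|$. Quadratics are fitted exactly, so

$$\tilde c_0[x_1^2]=r_1^2+h^2/3.\tag{9}$$

Hence $|r-r'|+|h^2-h'^2|\le C\Delta$.

For $|\beta|\le\kappa$, the polynomial $x^\beta f'$ is a bounded combination of monomials of degree at most $3K$. Its normalized coefficients in the two geometries therefore differ by at most $C\Delta$. Consequently $|\tilde c[x^\beta(f-f')]|\le C\Delta$ in the geometry of $\omega$. Expanding $(x-r)^\beta$ and applying Lemma 4 gives

$$\sup_P|J^mf-J^mf'|\le C\Delta.$$

We may thus replace $(f,y)$ by $(f',y')$ on $P$, at a cost of $C(\Delta+|y-y'|)$. The function $g'(x)=g(x,J^mf'(x),y')$ has uniformly bounded first and second derivatives on bounded sets. This proves (a).

For (b), the mean of $g'$ over $r+h[-1,1]^d$ is Lipschitz in $r$. Its derivative in $h$ is the mean over $\xi$ of $\xi\cdot(\nabla g'(r+h\xi)-\nabla g'(r))$, which is $O(h)$. The mean is therefore also Lipschitz in $h^2$. □

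### C.3 PROOF OF THEOREM 1

We first treat case (i).

**Encoder.** Let the lift consist of $x^\beta v$ for $|\beta|\le\kappa$ and $x^\gamma$ for $|\gamma|\le3K$. Put $v_i=\Pi_{i,2K-m}v$. By (6), these polynomials form a bounded set, and

$$\sup_{P_i}|J^mv-J^mv_i|\le Ch_i^p.\tag{10}$$

For $|\beta|\le\kappa$ we have $x^\beta\mathbb P_K\subset\mathbb P_{2K-m}$, so $\Pi_{i,K}(x^\beta(v-v_i))=0$. With $E$ the identity, the initial token is therefore exactly $\tau_i=\tau(r_i,h_i,\sigma_i,v_i)$.

**Processor.** Let $z^{(\ell)}(x)$ be the feature fields of $\mathcal G$. We maintain the following invariant. After $\ell$ layers, token $i$ is $(\tau_i,y_i)$ with $y_i$ bounded, and there is a fixed smooth map $Z_\ell$ such that

$$\hat z(x):=Z_\ell(x,J^mv_i(x),y_i)=z^{(\ell)}(x)+O(H^p)\qquad\text{on }P_i.\tag{11}$$

For $\ell=0$ this follows from (10).

Consider one head of the next layer of $\mathcal G$, with query, key and value fields $q(x),k(x),u(x)$. Prepend a coordinate equal to $1$ to $u$, and define

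$$G(\mathsf q)=\int_\Omega e^{\mathsf q\cdot k(x')}u(x')\,dx'.$$

The output of the head at $x$ is obtained by dividing $G(q(x))$ by its first coordinate.

Let $\hat q,\hat k,\hat u$ be the corresponding fields computed from $\hat z$. They are within $O(H^p)$ of the exact fields and have bounded gradients on each patch. Give our discrete head the queries, keys and values

$$q_i=\operatorname{avg}_{P_i}\hat q,\qquad k_j=\operatorname{avg}_{P_j}\hat k,\qquad u_j^{\beta,\lambda}=\operatorname{avg}_{P_j}\big[\hat k^\beta(\hat k-k_j)^\lambda\hat u\big]\quad(|\beta|,|\lambda|<p).$$

These are Lipschitz functions of the token by Lemma 5(b), where for the values we treat $k_j$ as part of $y$.

Let $o_i^{\beta,\lambda}$ be the attention outputs and put $\zeta_i=\sum_j\mu_je^{q_i\cdot k_j}$. On $P_j$ we have $|\hat k-k_j|\le CH$. Taylor expansion of $e^{q_i\cdot(\hat k-k_j)}$ gives

$$\sum_{|\lambda|<p}\frac{q_i^\lambda}{\lambda!}\,o_i^{\beta,\lambda}=\zeta_i^{-1}\int_\Omega e^{q_i\cdot\hat k}\,\hat k^\beta\hat u+O(H^p)=\zeta_i^{-1}\partial^\beta G(q_i)+O(H^p).$$

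On $P_i$ we have $|\hat q-q_i|\le CH$. Taylor expansion of $G$ then gives

$$\sum_{|\beta|,|\lambda|<p}\frac{(\hat q(x)-q_i)^\beta q_i^\lambda}{\beta!\,\lambda!}\,o_i^{\beta,\lambda}=\zeta_i^{-1}G(q(x))+O(H^p).\tag{12}$$

All logits are bounded and $\sum_j\mu_j=1$. Hence $\zeta_i$ is bounded above and away from zero, and the first coordinate of $\zeta_i^{-1}G(q(x))$ is at least some $c>0$. Choose a globally smooth map that divides by the first coordinate wherever that coordinate is at least $c$. Applied to the left side of (12), it returns the exact head output up to $O(H^p)$, because $\zeta_i$ cancels.

Append $q_i$ and all $o_i^{\beta,\lambda}$ to $y_i$, for every head. The left side of (12) is now a smooth function of $(x,J^mv_i(x),y_i)$. Composing with the layer map of $\mathcal G$ defines $Z_{\ell+1}$ and restores (11).

**Decoder.** Put $(\tau_i,y_i,r_i)$ in the constant mode. For $l=1,\dots,d$, put $(0,0,e_l)$ in the mode $\psi_{e_l}=\xi_l$. The argument of $\mathrm{Proj}$ in (4) is then $(\tau_i,y_i,x)$. Let $\mathrm{Proj}$ return the output map of $\mathcal G$ applied to $\hat z(x)$. This is Lipschitz by Lemma 5(a), and its error is $O(H^p)$ by (11). McShane's theorem and truncation extend all maps to their whole domains with a finite budget.

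**Case (ii).** Lift only $v$ and $x_1^2$, and put $v_i=\Pi_{i,K}v$. Then (10) holds with $p=\kappa+1$. By parity, $h^{|\alpha|}\psi_\alpha((x-r)/h)$ is a polynomial in $(x,r,h^2)$. By (9), the coefficients of $v_i$ are therefore polynomial functions of the token. Repeating the construction gives a smooth projection.

Each patch mean is a smooth function of $r$, $h$, $y$ and the coefficients of $v_i$, and it is even in $h$. Replace it by its Taylor polynomial of degree $p-1$ at $h=0$. This is a polynomial in $h^2$, and hence a smooth function of the token. The values are then accurate to $O(H^p)$, and the expansion points $q_i,k_i$ stay within $O(H)$ of $\hat q,\hat k$ on $P_i$. Thus (12) still holds, and all maps are smooth. □

Both constructions only append channels. They can therefore be written as residual blocks with linear query, key and value projections, by letting the preceding pointwise map store these vectors in unused channels.

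### C.4 THE INFORMATION CARRIED BY ATTENTION

For a probability measure $\nu$ on pairs $(k,u)\in\mathbb R^W\times\mathbb R^W$ with $|k|,|u|\le\Lambda$, put

$$\mathcal A_\nu(q)=\frac{\int e^{q\cdot k}u\,d\nu}{\int e^{q\cdot k}\,d\nu}.$$

Discrete and continuum heads both have this form. The derivative of $\mathcal A_\nu$ is the covariance of $u$ and $k$ under a reweighting of $\nu$, so $\mathcal A_\nu$ is $\Lambda^2$-Lipschitz.

**Lemma 6 (Entropy of a head).** *Let $0<\varepsilon<1$ and $\lambda=\Lambda^2+\log(1/\varepsilon)$. The measures $\nu$ can be sorted into at most $\exp(C_W\lambda^{W+1})$ classes such that any $\nu,\nu'$ in the same class satisfy $\sup_{|q|\le\Lambda}|\mathcal A_\nu(q)-\mathcal A_{\nu'}(q)|\le\varepsilon$.*

*Proof.* The denominator is at least $e^{-\Lambda^2}$, and $|\mathcal A_\nu|\le\Lambda$. It suffices to match numerators and denominators to within $\varepsilon'=\varepsilon e^{-\Lambda^2}/(1+\Lambda)$.

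Truncate the exponential series below degree $N=\lceil C\lambda\rceil$. For $C$ large, the remainder is at most $e^{\Lambda^2}(e\Lambda^2/N)^N\le\varepsilon'/(4\Lambda)$. The truncated integrals are linear combinations of the moments

$$\int(k/\Lambda)^\beta\,(1,u/\Lambda)\,d\nu,\qquad|\beta|<N,$$

with coefficients of total size at most $\Lambda e^{W\Lambda^2}$. There are at most $(W+1)N^W$ scalar moments, each in $[-1,1]$. Define the classes by rounding them to multiples of $e^{-C'\lambda}$, with $C'$ large in terms of $W$. □

### C.5 PROOF OF THEOREM 2

We first construct a perturbation that changes the correct output on a patch far more than it changes that patch's token. We then show that attention cannot supply the missing information on all patches.

We may increase $s$ and decrease $\rho$, so assume $s\ge K+1$ and $\rho\le1$. Put $X=\Lambda\log M\ge2$. All constants below are independent of $\Lambda$ and $A$. Any condition $H\le X^{-C}$ can thus be ensured by the final choice of $A$.

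**Step 1: transcripts.** Let $\varepsilon=M^{-p-1}$. For $\|v-v_0\|_{C^s}\le\rho$, let the *transcript* $T(v)$ list the class from Lemma 6 of every head of the network and of $\mathcal G$. The features of $\mathcal G$ are bounded by a constant on this ball. The number of transcripts is at most $e^S$, where $1\le S\le X^C$.

As in (5), freezing the heads of the network at $v$ gives a map $D_v$ from $(r_i,\tilde c_i[L])$ to $\tilde c_i^{\rm out}$. It is $\Lambda^C$-Lipschitz. If $T(v)=T(v')$, induction over the layers gives

$$|D_v-D_{v'}|\le\Lambda^C\varepsilon,\qquad|\Phi_v-\Phi_{v'}|\le C\varepsilon,\tag{13}$$

the latter on the bounded set of jets under consideration. For each transcript $T$ that occurs, choose a representative input and denote its frozen maps by $D_T$ and $\Phi_T$.

**Step 2: a hidden mode.** By continuity we may take $x_0$ in the interior of $\Omega$. Let $a_\beta=\partial\Phi_{v_0}/\partial J_\beta$ at $(x_0,J^mv_0(x_0))$, and put $\mathcal D=\sum_{|\beta|=m}a_\beta\partial^\beta$.

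Choose $|\beta_0|=m$ with $a_{\beta_0}\ne0$ and set $\gamma=\beta_0+pe_1$, so that $|\gamma|=n$. Distinct $\beta$ produce distinct monomials, so $\mathcal D\xi^\gamma$ is a nonzero homogeneous polynomial of degree $p$. Let $4c_1>0$ be its distance from $\mathbb P_{p-1}$ in the norm $\operatorname{avg}_{[-1,1]^d}|\cdot|$. Define

$$\Psi_i=\xi^\gamma-\Pi_{i,n-1}\xi^\gamma,\qquad w_i=c_0h_i^n\,\Psi_i\circ N_i.$$

Since $n-1\le2K$, condition (1) bounds the coefficients of $\Psi_i$. The coefficients of $w_i$ as a polynomial in $x$ are therefore $O(c_0)$.

Let $\mathcal Q\subset\mathbb P_n$ be the cube of polynomials with monomial coefficients in $[-1,1]$. Fix $c_0>0$ so small that $\mathcal Q\cap(\mathcal Q-w_i)$ always has at least half the volume of $\mathcal Q$.

**Step 3: a random input.** Let $\Omega_0\subset\Omega$ be a small fixed cube about $x_0$. Split it into $B$ congruent blocks, where $B$ is the least $d$-th power with $B\ge64S$. Their side $\delta$ is at least $X^{-C}$.

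For each block $b$, let $\chi_b$ be a rescaled copy of a fixed smooth cutoff. It is supported in the block and equals one on its *core*, the concentric cube of side $\delta/2$. Take independent uniform $U_b\in\mathcal Q$ and set

$$v=v_0+\eta\sum_b\chi_bU_b,\qquad\eta=c\rho\delta^s\ge X^{-C}.$$

For small $c$ we have $\|v-v_0\|_{C^s}\le\rho$.

For a patch $P_i$ inside the core of block $b$, define a function $e_i(U,T)$ on $P_i$ as follows. Encode the local field $v_0+\eta U$, apply $D_T$, decode by (4), and subtract $\Phi_T(x,J^m(v_0+\eta U))$. This makes sense for every pair $(U,T)$. By (13), the actual error on $P_i$ is within $\Lambda^C\varepsilon$ of $e_i(U_b,T(v))$.

**Step 4: a two-point inequality.** We claim that for every $T$, and whenever $U$ and $U+w_i$ lie in $\mathcal Q$,

$$\operatorname{avg}_{P_i}|e_i(U+w_i,T)-e_i(U,T)|\ge2c_0c_1\eta h_i^p.\tag{14}$$

Consider first the target. The derivative $\partial_J\Phi_v(x,J)$ is continuous in $(v,x,J)$, with the $C^m$ norm on $v$. Also $\partial^\beta w_i=c_0h_i^{n-|\beta|}(\partial^\beta\Psi_i)\circ N_i$, so terms with $|\beta|<m$ carry an extra factor of $h_i$. If $\Omega_0$, $\rho$ and $H$ are small enough, independently of the network, the mean value theorem shows that the target changes by

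$$c_0\eta h_i^p\big((\mathcal D\Psi_i)\circ N_i+R_i\big),\qquad|R_i|\le c_1.$$

Since $\mathcal D\Psi_i-\mathcal D\xi^\gamma\in\mathbb P_{p-1}$, this change has distance at least $3c_0c_1\eta h_i^p$ from $\mathbb P_{p-1}$.

Now consider the network. The lifted field changes by $\eta w_ig$, where

$$g(x)=\int_0^1\partial_v\mathrm{Lift}\big(x,v_0+\eta U+t\eta w_i\big)\,dt,\qquad\|g\|_{C^{K+1}}\le C\Lambda.$$

We have $1\le n-K\le K+1$. On $P_i$, the function $g$ is thus within $C\Lambda h_i^{n-K}$ of a polynomial $g_0$ of degree less than $n-K$. Since $\Psi_i\perp\mathbb P_{n-1}$, we have $\Pi_{i,K}(w_ig_0)=0$. Scale normalization costs at most $h_i^{-K}$, so

$$|\tilde c_i[\eta w_ig]|\le C\Lambda\eta\,h_i^{2(n-K)}.\tag{15}$$

In case (i), $2(n-K)=p+1$. The prediction therefore changes by at most $\Lambda^C\eta h_i^{p+1}$.

In case (ii), (15) shows that $\tilde c_i^{\rm out}$ changes by at most $\Lambda^C\eta h_i^2$. All $x$-derivatives of $h_i^{|\alpha|}\psi_\alpha\circ N_i$ are bounded on $P_i$, and $\|\mathrm{Proj}\|_{C^{\kappa+1}}\le\Lambda$. By the chain rule, the derivatives of order $\kappa$ of the change in prediction are at most $\Lambda^C\eta h_i^2$. By Taylor's theorem, this change is within $\Lambda^C\eta h_i^{\kappa+2}=\Lambda^C\eta h_i^{p+1}$ of a polynomial of degree less than $\kappa$, taken to be zero if $\kappa=0$.

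In both cases, once $\Lambda^CH\le c_0c_1$, the change in prediction is within $c_0c_1\eta h_i^p$ of $\mathbb P_{p-1}$. This proves (14).

Call $(U,T)$ *bad for $i$* if $\operatorname{avg}_{P_i}|e_i(U,T)|\ge c_0c_1\eta h_i^p$. By (14), at least one of $(U,T)$ and $(U+w_i,T)$ is bad. By the choice of $c_0$, for every fixed $T$ the bad $U$ fill at least a quarter of $\mathcal Q$.

**Step 5: most blocks are nearly independent of the transcript.** Write $I$ for mutual information in nats, and let $T=T(v)$. The $U_b$ are independent, so

$$\sum_bI(U_b;T)\le I(U_1,\dots,U_B;T)\le S.$$

At least half the blocks thus satisfy $I(U_b;T)\le2S/B\le1/32$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the law of $(U_b,T)$ for such a block is within total variation $1/8$ of the product of its marginals. For every patch $P_i$ in its core, $(U_b,T)$ is therefore bad for $i$ with probability at least $1/4-1/8=1/8$.

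Let $\mathcal I$ be the set of these patches. If $H\le\delta/16$, they cover the concentric cubes of side $\delta/4$ in the selected blocks. Hence $\sum_{\mathcal I}\mu_i\ge c$. Since $h_i=\mu_i^{1/d}/2$ and $|\mathcal I|\le M$, convexity gives $\sum_{\mathcal I}\mu_ih_i^p\ge cM^{-p/d}$. We conclude that

$$\mathbb E\,\|\mathcal G_\theta(v;\mathcal P)-\mathcal G(v)\|_{L^1}\ge\frac{c_0c_1\eta}{8}\sum_{i\in\mathcal I}\mu_ih_i^p-\Lambda^C\varepsilon\ge X^{-C}M^{-p/d}-X^CM^{-p-1}.$$

Finally, $M\ge(2H)^{-d}\ge X^A/2$. For $A$ large, the right side is at least $X^{-A}M^{-p/d}$, and some realization of $v$ has at least this error. □

### C.6 PROOF OF COROLLARY 3

The top-degree part of $\psi_\alpha$ is a multiple of $\xi^\alpha$. By Taylor's theorem and (1), $\tilde c_{i,\alpha}[L]$ equals a fixed multiple of $\partial^\alpha L(r_i)$ up to $O(h_i)$. The limiting feature fields are Lipschitz, so each attention sum is a Riemann sum with error $O(H)$. The positive-degree terms in (4) are also $O(H)$. This proves the upper bound.

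For positive integers $j$ and $N$, let $\mathcal C_{j,N}$ be the set of smooth inputs whose $L^1$ error is at most $NH^{1+1/j}$ on every partition of the sequence. It is closed in $C^\infty(\Omega)$. If it had an interior point $v_0\in\mathcal U$, it would contain all smooth $v$ with $\|v-v_0\|_{C^s}\le\rho$, for some $s\ge K$ and $\rho>0$. The network has a finite budget on this ball, so this contradicts Theorem 2 with $m=K$ and $p=1$.

Each $\mathcal C_{j,N}\cap\mathcal U$ is therefore nowhere dense. The complement of their union is residual in $\mathcal U$. □
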